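# Interpolation for Quantified Multimodal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzmüller and Paulson carried Fitting's three semantics for propositional and first-order quantifiers from S5 to multimodal K. We show that none of the three resulting logics has Craig interpolation, and neither does the logic of their embedding in simple type theory. Replacing comprehension by one weaker scheme restores interpolation, over all frames and over every universally axiomatized frame class with a global modality, including S5. For the semantics with comprehension, over any universally axiomatized frame class, we determine exactly which implications have interpolants. Valid first-order implications always do, but this fails over confluent frames. Throughout, domains are constant, there is no equality, and modalities count as logical symbols.

## 1 Motivation

First-order modal logic with constant domains lacks Craig interpolation, as Fine [6] showed for all systems from K to S5. Two repairs are well known. Areces, Blackburn and Marx [1] add hybrid operators, which name worlds. Fitting [7] obtains interpolants for first-order S5 by allowing propositional quantifiers, and cautions that the proper statement of his theorem is subtle. Both repairs are sometimes summarized by saying that the enriched logic has interpolation and Beth definability [9].

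Benzmüller and Paulson [3] adapted Fitting's semantics to arbitrary multimodal frames, under the names $\mathrm{QK}\pi^-$, $\mathrm{QK}\pi$ and $\mathrm{QK}\pi^+$, in order to embed the language in simple type theory. There interpolation is trivial, since unshared predicates can be quantified away. We ask whether the embedded logics have the property for which Fitting introduced their S5 ancestors, and if not, whether another logic in the same language does.

The answer depends on *comprehension*, the requirement that every formula denotes a proposition.

- **Comprehension destroys interpolation.** It fails for $\mathrm{QK}\pi$, for $\mathrm{QK}\pi^+$, for their S5 versions, and for the logic of the embedding (Theorem 3).
- **The obstruction can be identified exactly.** Over a universally axiomatized frame class, an implication has a $\mathrm{QK}\pi$ interpolant if and only if its validity needs no comprehension for formulas mixing the two vocabularies (Theorem 1). Valid first-order implications therefore have interpolants. For the confluence property considered in [3], this is false (Theorem 4).
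- **A weaker scheme gives full interpolation.** The scheme is $\Diamond s\to\exists p\,(\Diamond p\wedge\Box(p\to s))$. It works over all frames, and over universally axiomatized classes with a global modality (Theorem 2). The resulting logic is conservative over first-order modal logic and cannot express the hybrid operators (Example 1). Some restriction on the frame class is necessary (Theorem 5).

The closest earlier result is Fitting's, and the S5 case of Corollary 1 should be credited to him. We know of no earlier source for Theorems 1–5. The proofs use several established ideas. Inseparable pairs of theories come from the usual proof of Craig's theorem [5]. Passing to a subframe of worlds with quantifier witnesses is the Rasiowa–Sikorski method, applied to universal frame classes by Tanaka and Ono [10]. Treating propositions as partial worlds is familiar from forcing and from possibility semantics [8]. Theorem 3 adapts the folklore observation that recursion implicitly defines more than monadic second-order logic defines explicitly.

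Section 2 fixes the terminology and Section 3 introduces the new scheme. Section 4 proves the positive results, and Section 5 gives the counterexamples.

## 2 Preliminaries

### 2.1 Quantified Multimodal Logic

Fix a countable set $S$ of modal indices. There are countably infinite supplies of individual variables $x,y,\dots$, propositional variables $p,q,\dots$, and predicate symbols of each arity, including $0$. Formulas are given by
$$s::=p\mid F(x_1,\dots,x_n)\mid\neg s\mid s\vee s\mid\exists x\,s\mid\exists p\,s\mid\Diamond_r s\qquad(r\in S).$$
The other operators are defined as usual, with $\top=\forall p\,(p\vee\neg p)$. We identify formulas that differ only in their bound variables. A *$\sigma$-formula* has all its predicate symbols in $\sigma$.

A *$\mathrm{QK}\pi^-$ model*, or simply a *model*, is a structure $M=(W,(R_r)_{r\in S},D,P,(I_w)_{w\in W})$. Here $(W,(R_r))$ is a Kripke frame, $D$ is a non-empty set, $P$ is a non-empty family of subsets of $W$, and $I_w$ interprets the predicate symbols over $D$. Individual variables range over $D$ and propositional variables over $P$. The *truth set* of a formula under an assignment is the set of worlds where it holds. A formula is *valid* in a class of models if it holds in each of them at all worlds under all assignments.

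The *submodel* on a non-empty $W'\subseteq W$ keeps $D$ and restricts everything else to $W'$, including the members of $P$. We write $R_r[w]$ for the set of successors of $w$, and $R_r[U]$ and $R_r^{-1}[U]$ for image and preimage.

A model is *closed for $\sigma$* if all truth sets of $\sigma$-formulas belong to $P$. A *$\mathrm{QK}\pi$ model* is closed for the set of all predicate symbols. A *$\mathrm{QK}\pi^+$ model* is a $\mathrm{QK}\pi$ model in which each world lies in a minimal non-empty member of $P$. An *S5 model* has a single relation, equal to $W\times W$.

Each Henkin model of simple type theory induces a $\mathrm{QK}\pi$ model, in which formulas have the same truth values as their embeddings [3, Section 4]. Not every $\mathrm{QK}\pi$ model arises in this way, since the induced ones contain all singletons [2]. By *the logic of the embedding* we mean the set of formulas valid in the induced models.

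### 2.2 Interpolation

An *interpolant* for $s\to t$ over a class $\mathcal K$ of models is a formula $\theta$ such that $s\to\theta$ and $\theta\to t$ are valid in $\mathcal K$, and each predicate symbol and free variable of $\theta$ is common to $s$ and $t$. The class *has interpolation* if every implication valid in it has an interpolant over it.

The $\mathrm{QK}\pi^-$ models lack interpolation, and so do the S5 models among them. Indeed, in models with $P=\{W\}$ propositional variables can be replaced by $\top$. An interpolant for a first-order implication would thus yield a first-order interpolant, contrary to Fine's theorem [6].

A frame class $\mathcal C$ is *universal* if it is defined by universal first-order sentences in the $R_r$ and equality. Such a class is closed under subframes. It *has a global modality* if there is an index $u$ with $R_u=W\times W$ in all its frames.

From now on, $\Sigma$ is any set of closed formulas without predicate symbols. A *$(\mathcal C,\Sigma)$-model* has its frame in $\mathcal C$ and makes $\Sigma$ true everywhere. For example, $\Diamond_r\top\in\Sigma$ imposes seriality.

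## 3 Replacing Comprehension by Refinement

Comprehension asks for a proposition equivalent to a given formula. We ask only that a possible formula be entailed by some possible proposition.

**Definition 1 ($\mathrm{QK}\pi^\circ$ models).** A model is a *$\mathrm{QK}\pi^\circ$ model* if it validates the *refinement scheme*
$$\Diamond_r s\to\exists p\,\bigl(\Diamond_r p\wedge\Box_r(p\to s)\bigr)\tag{Ref}$$
for all $r\in S$ and all formulas $s$ in which $p$ is not free.

Every $\mathrm{QK}\pi$ model is a $\mathrm{QK}\pi^\circ$ model, since $p$ can be taken to be the truth set of $s$. Over any frame class, (Ref) adds no valid first-order formulas: their truth does not depend on $P$, which we may enlarge to the full power set.

The scheme does not provide names for worlds.

**Example 1.** Consider the S5 model with $D=\mathbb N$ whose worlds are the infinite, coinfinite subsets of $\mathbb N$. Let $F(x)$ hold at $w$ if and only if $x\in w$, and let all other predicates be empty. Let $P$ consist of the sets of worlds in which membership depends only on $w\cap J$, for some finite $J$.

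Finitely many parameters are fixed by all permutations of $\mathbb N$ that fix a suitable finite $J$ pointwise. These permutations act transitively on the worlds with a given value of $w\cap J$. Hence every truth set is in $P$.

Every non-empty member of $P$ is infinite. By induction on formulas, deleting one world therefore changes no truth value at the others, and leaves a $\mathrm{QK}\pi$ model. But deleting $\mathbb N\setminus w$ changes the truth value at $w$ of the hybrid formula
$${\downarrow}v.\,\Diamond\,\forall x\,(Fx\leftrightarrow\neg @_vFx).$$
So this formula has no equivalent in our language, even over the S5 models with comprehension.

## 4 The Interpolation Theorems

Let $\mathcal C$ be universal. Let $\mathcal K$ consist either of the $\mathrm{QK}\pi$ models or of the $\mathrm{QK}\pi^\circ$ models among the $(\mathcal C,\Sigma)$-models. In both cases (Ref) is valid in $\mathcal K$.

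Models can be regarded as first-order structures with sorts for worlds, individuals and propositions, and with an extensional membership relation. Under the standard translation, $\mathcal K$ is an elementary class up to isomorphism. We may therefore use compactness and saturated models.

A set of formulas is *consistent* if it holds at some world of a model in $\mathcal K$ under some assignment. We write $\models$ for the corresponding local consequence relation.

Fix formulas $s$ and $t$ with sets of predicate symbols $\sigma_1$ and $\sigma_2$. For $e=1,2$ let $L_e$ be the set of $\sigma_e$-formulas, and put $L_0=L_1\cap L_2$. **In Lemmas 1–5 we assume that $s\to t$ has no interpolant over $\mathcal K$.** Our aim is to construct a countermodel.

**Definition 2 (Pairs).** An *$L_e$-theory* is a maximal consistent subset of $L_e$ that has *witnesses*: whenever it contains $\exists z\,\chi$, it contains $\chi[c/z]$ for some variable $c$ of the same sort as $z$. A *pair* $a=(a_1,a_2)$ consists of an $L_1$-theory and an $L_2$-theory that agree on $L_0$. We write $\chi\in a$ for $\chi\in a_1\cup a_2$.

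For a finite, possibly empty word $\rho$ over $S$, let $\Box_\rho$ be the corresponding string of boxes.

**Lemma 1.** *Some pair $a^0$ contains $s$ and $\neg t$. If $\mathcal K$ consists of $\mathrm{QK}\pi$ models, we can also arrange that*

(N) *for each $\chi\in L_1\cup L_2$ there is a variable $p_\chi$ with $\Box_\rho(p_\chi\leftrightarrow\chi)\in a^0$ for all $\rho$.*

**Proof:** Say that $\theta\in L_0$ *separates* $\Gamma_1\subseteq L_1$ from $\Gamma_2\subseteq L_2$ if $\Gamma_1\models\theta$ and $\Gamma_2\models\neg\theta$. Nothing separates $\{s\}$ from $\{\neg t\}$. Otherwise we would obtain an interpolant by quantifying universally the variables not free in $s$, and then existentially those not free in $t$.

We enlarge these sets in countably many steps, keeping them inseparable and using finitely many free variables at each stage. We describe the steps for $\Gamma_1$; those for $\Gamma_2$ are symmetric.

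First, given $\chi\in L_1$, we can add $\chi$ or $\neg\chi$. If the two choices had separators $\theta$ and $\theta'$, then $\theta\vee\theta'$ would separate the old sets.

Second, let $c$ be a fresh variable. Let $\Theta\subseteq L_1$ be a set that can always be made true by changing only the value of $c$. Then we can add $\Theta$, because a separator $\theta$ for the new sets would give the separator $\exists c\,\theta$ for the old ones. We use this for $\Theta=\{\exists z\,\chi\to\chi[c/z]\}$. In the $\mathrm{QK}\pi$ case we also use it for $\Theta=\{\Box_\rho(c\leftrightarrow\chi):\rho\text{ a word}\}$.

Perform these steps for all formulas on both sides. By compactness the resulting sets are inseparable. They are therefore consistent, and since they are complete they agree on $L_0$. □

We next construct successors of pairs. The two theories in a pair can refine a proposition in turn, because each refinement is recorded in their common language.

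**Definition 3 (Successors).** For a pair $a$ and $r\in S$, let $Q(a,r)$ be the set of variables $p$ with $\Diamond_r p\in a$. Such a $p$ *forces* $\chi\in L_1\cup L_2$ if $\Box_r(p\to\chi)\in a$. Preorder $Q(a,r)$ by putting $q\le p$ if $q$ forces $p$. A subset is *coinitial* if it has a member below each element of $Q(a,r)$.

For a pair $b$, write $a\to_r b$ if there is a sequence $p_0\ge p_1\ge\cdots$ in $Q(a,r)$ such that $b$ consists exactly of the formulas forced by some $p_n$.

**Lemma 2.** *Let $a$ be a pair.*

1. *If $a\to_r b$ and $\Box_r\chi\in a$, then $\chi\in b$.*
2. *Given $p\in Q(a,r)$ and countably many coinitial sets, there is $b$ with $a\to_r b$ that contains $p$ and a member of each set.*
3. *If $\Diamond_r\chi\in a$, there is $b$ with $a\to_r b$ and $\chi\in b$.*

**Proof:** Part 1 is immediate.

Suppose $\Diamond_r(q\wedge\chi)\in a_e$. By (Ref) and the witness property, there is a variable $q'$ such that $a_e$ contains $\Diamond_r q'$ and $\Box_r(q'\to q\wedge\chi)$. Thus $q'\le q$ and $q'$ forces $\chi$. The formulas $\Diamond_r q'$ and $\Box_r(q'\to q)$ are in $L_0$, so both theories contain them.

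It follows that, for each $\chi$, the variables forcing $\chi$ or forcing $\neg\chi$ form a coinitial set.

The variables forcing $\neg\exists z\,\chi$ or forcing some $\chi[c/z]$ also form a coinitial set. For if $q$ does not force $\neg\exists z\,\chi$, then $\Diamond_r(q\wedge\exists z\,\chi)\in a$. We may assume $z\ne q$. Since domains are constant, $\exists z\,\Diamond_r(q\wedge\chi)\in a$. Take a witness $c$, and refine $q$ as above to force $\chi[c/z]$.

For part 2, choose a descending sequence that starts at $p$ and meets all these sets and all the given ones. Let $b_e$ consist of the $L_e$-formulas forced along it. Any finite subset of $b_e$ is forced by one $p_n$, and is consistent because $\Diamond_r p_n\in a_e$. So $b_e$ is consistent, complete, and has witnesses. Since $a_1$ and $a_2$ agree on $L_0$, so do $b_1$ and $b_2$. Every $p_n$ belongs to $b$.

For part 3, (Ref) gives a member of $Q(a,r)$ forcing $\chi$. Apply part 2. □

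Let $Y$ be the set of pairs reachable from $a^0$ in finitely many steps $\to_r$, including $a^0$ itself.

**Definition 4 (Realizations).** A *realization* is a frame $(W,(R_r))$ with a map $f:W\to Y$ whose range contains $a^0$, such that:

- *(forth)* if $wR_rv$ and $\Box_r\chi\in f(w)$, then $\chi\in f(v)$;
- *(back)* if $f(w)\to_r b$, then $f(v)=b$ for some $v\in R_r[w]$.

Put $[\chi]=\{w:\chi\in f(w)\}$. The *model of the realization* has the individual variables as $D$ and the sets $[p]$ as $P$. For $F\in\sigma_1\cup\sigma_2$ we put $I_w(F)=\{\bar x:F(\bar x)\in f(w)\}$. Other predicates are empty. The *canonical assignment* sends $x$ to $x$ and $p$ to $[p]$.

The canonical assignment is onto $D$ and $P$. Hence the truth set of a formula under any assignment is the truth set, under the canonical assignment, of an instance obtained by substituting variables.

**Lemma 3.** *Under the canonical assignment, each $\chi\in L_1\cup L_2$ has truth set $[\chi]$. In particular, $\Sigma$ holds everywhere.*

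**Proof:** Use induction on the length of $\chi$. The atomic and Boolean cases are immediate. The witness property gives $[\exists z\,\chi]=\bigcup_c[\chi[c/z]]$, which settles both kinds of quantifier. Forth, back and Lemma 2(3) give $[\Diamond_r\chi]=R_r^{-1}[[\chi]]$. Finally, every theory contains $\Sigma$. □

**Lemma 4.** *Suppose that (N) holds or that $\mathcal C$ has a global modality. Then*

(O) *whenever $\chi\in b\in Y$, there is a variable $p\in b$ such that every member of $Y$ containing $p$ contains $\chi$.*

*Moreover, there is a realization whose frame is in $\mathcal C$.*

**Proof:** Under (N), Lemma 2(1) puts $p_\chi\leftrightarrow\chi$ in every member of $Y$. This gives (O).

Suppose instead that $u$ is a global modality. We claim that
$$\chi\to\exists p\,\bigl(p\wedge\Box_u(p\to\chi)\bigr)$$
is valid in $\mathcal K$, where $p$ is not free in $\chi$. Let $\psi$ be its negation. If $\psi$ held somewhere, (Ref) would give a non-empty proposition throughout which $\psi$, and hence $\chi$, holds. At any of its worlds, that proposition would witness the falsity of $\psi$. This proves the claim.

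Thus $b$ contains $p$ and $\Box_u(p\to\chi)$ for some variable $p$. A formula beginning with $\Box_u$ has the same truth value at all worlds of a model. By Lemma 2(1), all members of $Y$ therefore contain the same such formulas as $a^0$. So they all contain $p\to\chi$, and (O) follows.

Now take an $\aleph_1$-saturated model in $\mathcal K$ with an assignment under which $a^0_1$ holds at some world. Keep this assignment fixed, and let $\mathrm{tp}(v)$ be the set of $L_1$-formulas true at $v$. By (O), a member of $Y$ is determined by the variables it contains, and hence by its first component. Define
$$W=\{v:\mathrm{tp}(v)=b_1\text{ for some }b\in Y\},$$
and let $f(v)$ be this unique $b$. The subframe on $W$ is in $\mathcal C$, and $a^0$ is in the range of $f$.

For back, let $f(w)\to_r b$. If $\chi$ is a finite conjunction of members of $b_1$, then $\Diamond_r\chi\in\mathrm{tp}(w)$ by Lemma 2(1). Saturation gives a successor $v$ with $\mathrm{tp}(v)=b_1$. Then $v\in W$ and $f(v)=b$.

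For forth, suppose that $wR_rv$, $\Box_r\chi\in f(w)$ and $\neg\chi\in f(v)$. Choose $p\in f(v)$ for $\neg\chi$ by (O). Then $\Diamond_r p\in\mathrm{tp}(w)$, so $f(w)\to_r b$ for some $b$ containing $p$. This $b$ contains both $\chi$ and $\neg\chi$, a contradiction. □

**Theorem 1 (Existence of $\mathrm{QK}\pi$ interpolants).** *Let $\mathcal C$ be universal, and let $\sigma_1,\sigma_2$ be the sets of predicate symbols of $s,t$. The following are equivalent.*

1. *$s\to t$ has an interpolant over the $\mathrm{QK}\pi$ $(\mathcal C,\Sigma)$-models.*
2. *$s\to t$ is valid in all $(\mathcal C,\Sigma)$-models that are closed for $\sigma_1$ and closed for $\sigma_2$.*

**Proof:** Let $\theta$ be an interpolant and let $M$ be as in 2. Making all predicates outside $\sigma_1$ empty turns $M$ into a $\mathrm{QK}\pi$ model. Hence $s\to\theta$ holds throughout $M$. The same argument with $\sigma_2$ gives $\theta\to t$.

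Conversely, suppose there is no interpolant. Lemmas 1 and 4 give a realization with frame in $\mathcal C$. By Lemma 3, its model is a $(\mathcal C,\Sigma)$-model refuting $s\to t$. By (N), $[\chi]=[p_\chi]\in P$ for all $\chi\in L_1\cup L_2$. So the model is closed for $\sigma_1$ and for $\sigma_2$. □

The model of a realization validates (Ref) for formulas in $L_1\cup L_2$. It need not do so for formulas that mix the two vocabularies. We obtain the mixed instances by discarding a meagre set of worlds.

**Lemma 5.** *Let a realization carry a topology with a countable base such that, for all $r$:*

- (T1) *every $[\chi]$ is open;*
- (T2) *$R_r^{-1}[U]$ is open whenever $U$ is open;*
- (T3) *$R_r^{-1}[U\cap E]$ is dense in $R_r^{-1}[U]$ whenever $U$ is open and $E$ is dense and open;*
- (T4) *for each $w$, the sets $[p]\cap R_r[w]$ form a base of the subspace $R_r[w]$.*

*Then each $R_r[w]$ is a Baire space. Moreover, there is a countable intersection $W^*$ of dense open sets with the following property. If $W^*\ne\emptyset$, the submodel on $W^*$ is a $\mathrm{QK}\pi^\circ$ model in which each $\chi\in L_1\cup L_2$ has truth set $[\chi]\cap W^*$ under the canonical assignment.*

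**Proof:** By Lemma 3, $Q(f(w),r)$ consists of the $q$ for which $[q]\cap R_r[w]$ is non-empty, and $\le$ is inclusion between these sets. Let $E_0,E_1,\dots$ be dense open subsets of $R_r[w]$. By (T4), each set
$$\{q\in Q(f(w),r):[q]\cap R_r[w]\subseteq E_n\}$$
is coinitial. By Lemma 2(2) and back, every non-empty $[p]\cap R_r[w]$ meets $\bigcap_nE_n$. Thus $R_r[w]$ is a Baire space.

Assign an open set $O(\chi)$ to *every* formula $\chi$. For atomic $\chi$, take its truth set under the canonical assignment. Continue by
$$\begin{aligned}
O(\neg\chi)&=\operatorname{int}(W\setminus O(\chi)),&O(\chi\vee\psi)&=O(\chi)\cup O(\psi),\\
O(\exists z\,\chi)&=\textstyle\bigcup_cO(\chi[c/z]),&O(\Diamond_r\chi)&=R_r^{-1}[O(\chi)].
\end{aligned}$$
Let $\mathcal E$ be the least family that contains all sets $O(\chi)\cup O(\neg\chi)$ and that contains, along with $E$, the set
$$R_r^{-1}[U\cap E]\;\cup\;\operatorname{int}\bigl(W\setminus R_r^{-1}[U]\bigr)\tag{1}$$
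for each $r$ and each basic open $U$. By (T2) and (T3), $\mathcal E$ is a countable family of dense open sets. Put $W^*=\bigcap\mathcal E$.

Let $w\in W^*$ and $E\in\mathcal E$. If a basic open $U$ meets $R_r[w]$, then so does $U\cap E$, because $w$ belongs to (1). Hence each $E\in\mathcal E$ is dense in $R_r[w]$. By the Baire property, so is $W^*$. Therefore
$$w\in W^*,\quad U\text{ open},\quad R_r[w]\cap U\ne\emptyset\quad\Longrightarrow\quad R_r[w]\cap U\cap W^*\ne\emptyset.\tag{2}$$

By induction on length, every formula $\chi$ has truth set $O(\chi)\cap W^*$ in the submodel, under the canonical assignment. The negation step uses $W^*\subseteq O(\chi)\cup O(\neg\chi)$. The quantifier step uses surjectivity of the assignment, and the diamond step uses (2). For $\chi\in L_1\cup L_2$, the same induction with (T1) and Lemma 3 shows that this truth set is $[\chi]\cap W^*$.

It remains to check (Ref), and it suffices to do so under the canonical assignment. Suppose $\Diamond_r\chi$ holds at $w$ in the submodel. Then $O(\chi)$ meets $R_r[w]$. By (T4) there is $p$ with
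$$\emptyset\ne[p]\cap R_r[w]\subseteq O(\chi).$$
By (2) this set meets $W^*$. Thus $[p]\cap W^*$ is the required proposition. □

**Theorem 2 (Interpolation for $\mathrm{QK}\pi^\circ$).** *Let $\mathcal C$ be the class of all frames, or a universal class with a global modality. Then the class of $\mathrm{QK}\pi^\circ$ $(\mathcal C,\Sigma)$-models has interpolation.*

**Proof:** Suppose $s\to t$ has no interpolant. It suffices to find a realization with frame in $\mathcal C$ that satisfies (T1)–(T4), and for which $W^*$ meets $[s]\cap[\neg t]$. The submodel on $W^*$ is then a $\mathrm{QK}\pi^\circ$ $(\mathcal C,\Sigma)$-model refuting $s\to t$.

*All frames.* Let $W$ consist of the finite labelled paths
$$a^0\to_{r_1}a^1\to_{r_2}\cdots\to_{r_n}a^n.$$
Let $f$ return the last pair, and let $R_r$ extend a path by one step labelled $r$. By Lemma 2(1), this is a realization.

A basic open set is specified by a word $r_1\dots r_n$ and finite sets $\Phi_0,\dots,\Phi_n\subseteq L_1\cup L_2$. It consists of the paths with exactly these labels in which each $a^m$ contains $\Phi_m$. Condition (T1) is clear.

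If $wR_rv$ and $\Phi$ is a finite subset of $f(v)$, then by Definition 3 a single $p\in Q(f(w),r)$ belongs to $f(v)$ and forces all of $\Phi$. Every $r$-successor of $w$ in $[p]$ then contains $\Phi$ in its last pair. This gives (T4).

The same fact is recorded in $f(w)$ by the finitely many formulas $\Diamond_r p$ and $\Box_r(p\to\chi)$, for $\chi\in\Phi$. By Lemma 2, any path whose last pair contains these formulas has an $r$-successor whose last pair contains $\Phi$. Thus the preimage of a basic open set is open, which gives (T2).

For (T3), note that $R_r[V]$ is open whenever $V$ is open. If $V\subseteq R_r^{-1}[U]$ is non-empty and open, then $R_r[V]\cap U$ is non-empty and open, so it meets $E$. Hence $V$ meets $R_r^{-1}[U\cap E]$.

The path of length zero is an isolated point. It therefore lies in every dense set, and so in $W^*\cap[s]\cap[\neg t]$.

*Global modality $u$.* Take the realization of Lemma 4. By (O), every $[\chi]$ is a union of sets $[p]$. Applied to $\top$ and to $p\wedge q$, this shows that the sets $[p]$ form a base of a topology. Conditions (T1) and (T4) follow, and (T2) holds because $R_r^{-1}[[p]]=[\Diamond_rp]$.

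For (T3), let $\emptyset\ne[p]\subseteq R_r^{-1}[U]$, and put
$$\beta=\forall q\,\bigl(q\to\Diamond_u(p\wedge\Diamond_rq)\bigr).$$
This formula holds at every $r$-successor of a world in $[p]$. So the open set $[\beta]\cap U$ is non-empty, and it contains some $v\in E$. Choose $q$ with $v\in[q]\subseteq U\cap E$. Since $\beta$ holds at $v$, some world in $[p]$ has an $r$-successor in $[q]$. Hence $[p]$ meets $R_r^{-1}[U\cap E]$.

Finally, $W=R_u[w]$ is a Baire space by Lemma 5. So $W^*$ is dense, and it meets the non-empty open set $[s]\cap[\neg t]$. □

**Corollary 1.** *Let $\mathcal C$ be universal. Every implication valid in all $(\mathcal C,\Sigma)$-models has an interpolant over the $\mathrm{QK}\pi$ $(\mathcal C,\Sigma)$-models.*

This follows from Theorem 1. It covers the first-order implications valid over the frames for K, D, T, B, K4, S4, S4.3 and S5, and over their multimodal combinations.

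**Corollary 2.** *Constant-domain first-order multimodal K and S5 have conservative extensions with Craig interpolation and Beth definability in the language of [3], namely the logics of their $\mathrm{QK}\pi^\circ$ models.*

Here Beth definability is obtained as usual. If $T(G)\wedge T(H)\to\forall\bar x\,(G\bar x\leftrightarrow H\bar x)$ is valid, an interpolant for $T(G)\wedge G\bar x\to(T(H)\to H\bar x)$ defines $G$ under the hypothesis $T(G)$.

## 5 Testing the Limits of Interpolation

We first show that refinement cannot be strengthened to comprehension. Let $M_{\mathbb N}$ have $W=D=\mathbb N$, the full power set as $P$, and all relations equal to $W\times W$. At world $n$, interpret
$$Z=\{0\},\qquad A=\{(m,m+1):m\in\mathbb N\},\qquad N=\{n\},\qquad G=H=\{2n\}.$$
Here and below, unspecified predicates and relations are empty.

**Theorem 3 (Failure under comprehension).** *No class of $\mathrm{QK}\pi$ models containing $M_{\mathbb N}$ has interpolation. In particular, interpolation fails for $\mathrm{QK}\pi$, $\mathrm{QK}\pi^+$, their S5 versions, and the logic of the embedding. The S5 versions also lack Beth definability.*

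**Proof:** Fix one modality. In this proof $x,y,z,z',z''$ are individual variables. Write $\Box^x\chi$ for $\Box(Nx\to\chi)$, and define
$$\begin{aligned}
\mathrm{Ind}&=\forall p\,\Bigl(\forall x\,(Zx\to\Box^xp)\wedge\forall x\forall y\,(Axy\wedge\Box^xp\to\Box^yp)\to\Box p\Bigr),\\
\mathrm{Set}_G(\chi)&=(\chi\to\Box^yGz)\wedge(\neg\chi\to\Box^y\neg Gz),\\
\mathrm{Rec}_G&=\forall y\forall z\,\bigl(Zy\to\mathrm{Set}_G(Zz)\bigr)\\
&\quad\wedge\forall x\forall y\forall z\,\Bigl(Axy\to\mathrm{Set}_G\bigl(\exists z'\exists z''(\Box^xGz'\wedge Az'z''\wedge Az''z)\bigr)\Bigr).
\end{aligned}$$
Take
$$s=\mathrm{Ind}\wedge\mathrm{Rec}_G\wedge\Box^xGy,\qquad t=\mathrm{Rec}_H\to\Box^xHy.$$

Suppose $\mathrm{Ind}$, $\mathrm{Rec}_G$ and $\mathrm{Rec}_H$ hold at a world of a $\mathrm{QK}\pi$ model. Let $p$ be the truth set of $\forall z\,(Gz\leftrightarrow Hz)$. The first clauses of the two recursions give the base case of $\mathrm{Ind}$. If $\Box^xp$ holds, then $\Box^xGz'$ and $\Box^xHz'$ agree for all $z'$, so the second clauses give the induction step. Hence $\Box p$ holds. This proves that $s\to t$ is valid.

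In $M_{\mathbb N}$ both $s$ and $t$ express $y=2x$, and so would an interpolant. It could use only $Z$, $A$ and $N$. Its standard translation, evaluated at world $0$, would therefore define $y=2x$ in monadic second-order logic over $(\mathbb N,0,+1)$.

By Büchi's theorem [4], every set of infinite words definable in this logic is accepted by a finite Büchi automaton. This would apply to $\{0^m\,1\,0^{m-1}\,1\,0^\omega:m\ge1\}$. For large $m$, an accepting run repeats a state in the first block. Pumping that block gives an accepted word outside the set, a contradiction.

Over S5 models with comprehension, the argument above shows that $\mathrm{Ind}\wedge\mathrm{Rec}_G$ defines $G$ implicitly. An explicit definition would again define doubling in $M_{\mathbb N}$. Finally, $M_{\mathbb N}$ is a $\mathrm{QK}\pi^+$ model, and it is induced by the full type hierarchy over $W$ and $D$. □

The remaining two counterexamples use a simple observation about worlds without successors.

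**Lemma 6.** *Let $\sigma$ contain only predicates of arity at most $1$, and suppose $\emptyset,W\in P$. Let $v,v'$ be worlds without successors at which the same combinations of unary predicates from $\sigma$ are realized by individuals. Let $\chi$ be a $\sigma$-formula and $g,g'$ assignments. If $(v,g)$ and $(v',g')$ agree on all atomic $\sigma$-formulas whose variables are free in $\chi$, they agree on $\chi$.*

**Proof:** Use induction on $\chi$. Diamond formulas are false at both worlds. An individual witness is matched by one realizing the same combination. A propositional witness is matched by $\emptyset$ or $W$. □

One of the experiments in [3] concerns *$(i,j,k,l)$-confluence*: whenever $wR_iv$ and $wR_kv'$, the sets $R_j[v]$ and $R_l[v']$ intersect. This condition shows that "universal" cannot be replaced by "elementary" in Theorem 1 or Corollary 1.

**Theorem 4 (Failure over confluent frames).** *Let $i,j,k,l$ be distinct indices. Some first-order implication valid over the $(i,j,k,l)$-confluent frames has no interpolant over the $\mathrm{QK}\pi$ models on those frames.*

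**Proof:** Let $F$ be nullary and $G,H$ unary. Put
$$\alpha(G,\chi)=\forall x\,(\Diamond_i\Diamond_jGx\to\Box_k\Box_l\neg Gx)\wedge\Box_i\Box_j(\chi\to\exists x\,Gx),$$
$$s=\Diamond_i\top\wedge\Diamond_k\top\wedge\alpha(G,F),\qquad t=\neg\alpha(H,\neg F).$$
If $s\wedge\neg t$ holds at a world, confluence gives a world reachable from it both along $ij$ and along $kl$. There $\alpha(G,F)$ excludes $F$, and $\alpha(H,\neg F)$ excludes $\neg F$. So $s\to t$ is valid.

Define a model $M$ with $D=\mathbb N$ as follows.

- The worlds are a root $w$ and the points $(e,n)$, for $e\in\{1,2\}$ and $n\in\mathbb N\cup\{\infty\}$.
- $R_i=R_k=\{(w,w)\}$.
- $R_j$ relates $w$ to the points with $n$ even or $n=\infty$.
- $R_l$ relates $w$ to the points with $n$ odd or $n=\infty$.
- $F$ holds exactly at the points with $e=1$.
- A set is in $P$ if, for each $e$, membership of $(e,n)$ agrees with membership of $(e,\infty)$ for all but finitely many $n$.

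Obtain $M_e$ by deleting $(e,\infty)$. In $M_1$ let $Gx$ hold exactly at $(1,x)$, and in $M_2$ let $Hx$ hold exactly at $(2,x)$. The remaining point at infinity makes each frame confluent. At the root, $M_1$ satisfies $s$ and $M_2$ satisfies $\neg t$.

Fix a formula and an assignment in any of these three models. By Lemma 6, the formula is eventually constant along each row, and this eventual value is its value at the row's point at infinity, if that point is present. So all three are $\mathrm{QK}\pi$ models.

In particular, an $\{F\}$-formula true at $(e,\infty)$ in $M$ is also true at an even and at an odd point of that row. By induction on formulas, deleting $(e,\infty)$ therefore changes no truth value of an $\{F\}$-formula at the other worlds. Thus the roots of $M_1$ and $M_2$ satisfy the same closed $\{F\}$-formulas, and no interpolant exists. □

Unlike Theorem 1, Theorem 2 does not hold for every universal class.

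**Theorem 5 (A limit of refinement).** *For distinct indices $i,j$, the class of $\mathrm{QK}\pi^\circ$ models with $R_i\subseteq R_j$ lacks interpolation.*

**Proof:** All predicates below are unary. Put
$$\begin{aligned}
\mathrm{Copy}(F,G)&=\forall x\,\bigl((Fx\to\Box_jGx)\wedge(\neg Fx\to\Box_j\neg Gx)\bigr),\\
\gamma&=\Diamond_i\top\wedge\forall x\,(F_1x\wedge F_2x\to\Box_i\neg Nx)\\
&\quad\wedge\forall p\,\Bigl(\Diamond_jp\to\exists x\,\bigl(F_1x\wedge F_2x\wedge\Diamond_j(p\wedge Nx)\bigr)\Bigr).
\end{aligned}$$
Take $s=\gamma\wedge\mathrm{Copy}(F_1,G)$ and $t=\neg\mathrm{Copy}(F_2,H)$.

Suppose $s\wedge\neg t$ holds at a world. Then $\neg\exists x\,(Gx\wedge Hx\wedge Nx)$ holds at an $i$-successor, which is also a $j$-successor. Applying (Ref) for $j$ to this formula gives a proposition contradicting the last conjunct of $\gamma$. So $s\to t$ is valid in the class.

Now take worlds $\{w\}\cup\mathbb N\cup\{\infty\}$, with $R_j[w]=\mathbb N\cup\{\infty\}$, $R_i[w]=\{\infty\}$, and no other edges. A set is in $P$ if membership of $n$ agrees with membership of $\infty$ for all but finitely many $n$. Let $D=\mathbb N\cup\{d_1,d_1',d_2,d_2'\}$, and interpret the predicates as follows.

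- At $w$, put $F_e=\mathbb N\cup\{d_e,d_e'\}$ for $e=1,2$.
- At all other worlds, put $G=\mathbb N\cup\{d_1,d_1'\}$ and $H=\mathbb N\cup\{d_2,d_2'\}$.
- At $n\in\mathbb N$ put $N=\{n,d_1,d_2\}$, and at $\infty$ put $N=\{d_1,d_2\}$.

Then $s\wedge\neg t$ holds at $w$. At every other world $F_1$ and $F_2$ are empty, and the four extra individuals realize all combinations of $G,N$ and both values of $H$. By Lemma 6, the model is closed for $\{F_1,F_2,N,G\}$ and for $\{F_2,H\}$.

By Theorem 1, there is no interpolant over the $\mathrm{QK}\pi$ models with $R_i\subseteq R_j$. So there is none over the larger class of $\mathrm{QK}\pi^\circ$ models. □

## 6 Conclusion

In the language of [3], interpolation fails when the propositional domain is unconstrained, and it fails again when every formula must denote a proposition. The refinement scheme lies between these two requirements. It gives interpolation over all frames and over universal classes with a global modality, without adding first-order theorems or names for worlds. Under comprehension, over any universal class, the implications that have interpolants are exactly those whose validity needs comprehension only for each side's vocabulary separately.

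We have not determined whether refinement gives interpolation over S4 frames without a global modality. More generally, Theorems 2 and 5 leave open which universal classes it works for. Our proofs also give no bounds on the size of interpolants, and extracting them from the output of higher-order provers is a topic for further work.
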